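# THE RANDOMIZED COMPLEXITY OF QUADRATIC HOMOGENEOUS PROGRAMMING AND SCALING OVER THE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $Q$ be a positive definite operator on the $n\times n$ symmetric matrices, with condition number polynomial in $n$. Kalantari's path-following algorithm solves the scaling equation $d^{1/2}Q(d)d^{1/2}=e$ approximately, together with three related problems, by means of $O(\sqrt n\ln n)$ Newton systems. We prove that the exponent $1/2$ is optimal among all algorithms, deterministic or randomized, that reach $Q$ only through products and Newton systems. An algorithm may ask for the exact value of $Qb$ or $(Q+H)^{-1}b$, for any $b$ and any positive semidefinite operator $H$, and may compute without limit between queries. For large $n$ we construct a distribution of operators on which $\sqrt n/(\ln n)^{14}$ queries succeed with probability at most $1/n$. This holds even if the algorithm only has to find a positive definite $d$ with $Q(d)$ positive semidefinite. The theorem concerns quadratic forms over the semidefinite cone, without equality constraints.

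**Key words.** homogeneous programming, matrix scaling, semidefinite cone, Newton's method, randomized algorithms, oracle complexity

**AMS subject classifications.** 90C22, 90C51, 90C60, 68Q17, 60B20

**1. Introduction.** Kalantari [6] attaches four problems to a homogeneous function on a cone: *homogeneous programming* (HP), the *scaling problem* (SP), the *homogeneous scaling problem* (HSP), and the *algebraic scaling problem* (ASP). His scaling dualities tie them together, and a single path-following algorithm solves their approximate versions. Over the cone of $n\times n$ positive semidefinite matrices, the number of Newton steps is of order $\sqrt n$ times a logarithm.

The factor $\sqrt n$ is inherited from self-concordance [10]. It is natural to ask whether it belongs to the method or to the problem. A better method might use another barrier, or a scaling that comes from no barrier. It might combine everything it has learned so far. It might also spend some of its linear systems on random right-hand sides, in order to discover the structure of the data before it is needed.

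For quadratic forms over the semidefinite cone, we show that these freedoms together gain at most a power of $\ln n$. The result is Theorem 3.2. With the upper bound of [6], it shows that for each of the four problems the randomized complexity, counted in products and Newton systems, is $n^{1/2+o(1)}$ when the condition number is at most $2n^7$.

In § 2 we describe earlier work, the method, and the limits of the result. Precise statements begin in § 3.

**2. History, significance, and method.**

**2.1. Earlier work.** Khachiyan and Kalantari [7] scaled positive semidefinite matrices over the nonnegative orthant by path-following, and [6] extends their algorithm to other cones. The exponent $1/2$ can be improved in special situations. Vladu [19] obtains $1/3$ for the scaling of M-matrices. Lee and Sidford [8], using randomization, replace the number of constraints of a linear program by the rank.

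The published lower bounds for interior-point iterations that we know concern prescribed families of algorithms. Todd and Ye [16] prove a bound of order $n^{1/3}$ for long-step primal-dual methods. Allamigeon et al. [1], [2] prove exponential bounds for methods that stay near a central path, on data of exponential bit length.

Lower bounds for arbitrary randomized algorithms are known when a query is a matrix-vector product; see [3], [5], [14], [15]. The hard problems there are linear systems and eigenvalue problems. They do not apply here, since one of our queries solves a linear system exactly.

**2.2. Method.** We hide a chain of about $\sqrt n$ rank-one matrices in $Q$, so that each link is found from the previous one and any solution exposes the last. The use of a chain in random position goes back to the oracle bounds of [9] and [20]. Two difficulties are new.

First, only the eigenvectors of the links can be randomized, since the cone must be preserved. A random query therefore touches every link, and an exact answer carries a trace of each. We mask these traces by making $Q$ random off the chain. That a weak rank-one signal can be lost in a random symmetric matrix is familiar from spiked models [12]. We need an adaptive version, the Hiding Lemma.

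Second, the operator $(Q+H)^{-1}$ depends globally on $Q$. We give $Q$ a geometrically graded spectrum. Then, for every $H$ the algorithm can choose, a Peaceman–Rachford splitting [11] of $Q+H$ is well conditioned apart from two directions. Each Newton system can thus be replaced by polylogarithmically many simpler queries.

**2.3. Limits of the result.** We count queries, not arithmetic operations on an explicitly given $Q$. We do not treat the nonnegative orthant, or an oracle that computes scaled projections onto a subspace defined by equality constraints. We have not optimized the power of $\ln n$.

**3. Mathematical preliminaries.**

**3.1. The problems and the oracle.** Let $E$ be the space of real symmetric $n\times n$ matrices, with $\langle x,y\rangle=tr(xy)$ and norm $\|\cdot\|$. We write $\|\cdot\|_2$ for the spectral norm, $e$ for the identity matrix, $I$ for the identity operator, and $P_S$ for the orthogonal projection onto a subspace $S$. Let $E_0=e^\perp$ and $N=\dim E_0$.

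Given a self-adjoint positive definite operator $Q$ on $E$, put

$$\phi(x)=\tfrac12\langle x,Qx\rangle,\qquad \psi(x)=\phi(x)-\ln\det x,\qquad X(x)=\phi(x)/(\det x)^{2/n}.$$

Let $\psi^*$ and $X^*$ be the minima of $\psi$ and $X$ over $x\succ0$. As in [6]:

- $\epsilon$-HP asks for $d\succ0$ with $\phi(d/\|d\|)\le\epsilon$;
- $\epsilon$-SP asks for $d\succ0$ with $\psi(d)-\psi^*\le\epsilon$;
- $\epsilon$-HSP asks for $d\succ0$ with $X(d)\le \exp(\epsilon)X^*$;
- $\epsilon$-ASP asks for $d\succ0$ with $\|d^{1/2}Q(d)d^{1/2}-e\|\le\epsilon$.

DEFINITION 3.1. *A query is either a "product" $b\mapsto Qb$, or a "solve" $(H,b)\mapsto(Q+H)^{-1}b$. Here $b\in E$, and $H$ is any self-adjoint positive semidefinite operator on $E$. Answers are exact. The queries and the output of a randomized algorithm are measurable functions of the earlier answers and of a random seed.*

A Newton step of [6] is one product and one solve, with $H$ a multiple of the Hessian of $-\ln\det$.

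THEOREM 3.2. (Lower Bound Theorem) *For all sufficiently large $n$ there is a probability distribution on self-adjoint operators $Q$ with the following properties.*

(I) *Always $n^{-7}I\preceq Q\preceq2I$, and there is $p$ with $\|p\|=1$, $p\succeq e/n$, and $\|Qp\|\le2n^{-6}$.*

(II) *A randomized algorithm making at most $\sqrt n/(\ln n)^{14}$ queries outputs $x\succeq0$ with $\|x\|=1$ and $\phi(x)\le n^{-2}$ with probability at most $1/n$.*

**3.2. Parameters and standard facts.** Throughout, $n$ is large, and $c,C$ denote positive absolute constants that may change from line to line. Set

$$L=\lceil6\log_2n\rceil+1,\quad m=\lfloor\sqrt n/L^6\rfloor,\quad s=3mL,$$

$$\alpha=\frac1{\sqrt nL^3},\quad \beta=\frac1{\sqrt nL^2},\quad \omega=\frac{L^2}n,\quad \sigma=n^{-3}.$$

We use the following facts; see [18] for concentration and nets, [4] for (F3), and [17] for (F4).

(F1) Let $w$ be uniform on the unit sphere of $\Re^k$, $k$ large. Then $\mathbb E\exp\langle w,b\rangle\le\exp(\|b\|^2/2k)$. A 1-Lipschitz function of $w$ differs from its mean by more than $t$ with probability at most $2\exp(-ckt^2)$. The first $j\le k/2$ coordinates have density $c_{kj}(1-\|y\|^2)^{(k-j-2)/2}$, where $1\le c_{kj}\le k^{j/2}$.

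(F2) (Hanson–Wright) If $x\sim\mathcal N(0,\Sigma)$, $\|\Sigma\|_2\le2$, $z\in E$ and $\|z\|=1$, then $\Pr(x^Tzx-\langle z,\Sigma\rangle\ge t)\le2\exp(-ct)$ for $t\ge1$.

(F3) The singular values of a standard Gaussian $k\times j$ matrix, $k\ge j$, lie between $\sqrt k-\sqrt j-t$ and $\sqrt k+\sqrt j+t$ with probability at least $1-2\exp(-t^2/2)$.

(F4) If $x\sim\mathcal N(0,\Sigma)$ in $\Re^n$, then $a=x/\|x\|$ has density proportional to $(a^T\Sigma^{-1}a)^{-n/2}$ on the sphere.

(F5) The unit sphere of $\Re^k$ has a $\frac12$-net of size $5^k$ and a $\frac14$-net of size $9^k$. On the latter, the maximum of $|x^TBx|$ is at least $\|B\|_2/2$ for symmetric $B$.

**3.3. Summary of the proof.** In § 4 we construct an operator $Q$. The operator of Theorem 3.2 will be a very small random perturbation $\tilde Q$ of it. The remaining steps are related as follows.

[Hiding Lemma, § 5] $\Longrightarrow$ [splitting queries expose one link at a time, § 6]

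[§ 6] **and** [graded spectrum] $\Longrightarrow$ [an approximate solve costs $O(L^7)$ splittings, § 7]

[random perturbation] $\Longrightarrow$ [an exact query costs $O(1)$ approximate ones, § 8]

[§§ 6–8] **and** [a solution exposes the last link, § 4] $\Longrightarrow$ [Theorem 3.2, § 9]

FIG 1. Dependence among the results.

**4. A chain in the semidefinite cone.**

DEFINITION 4.1. *Let $a$ be uniform on the unit sphere of $\Re^n$, and let $A=c_n(aa^T-e/n)$, where $c_n=\sqrt{n/(n-1)}$. Thus $A$ is a unit vector of $E_0$. A "marker" is the unit vector $Y=(\cos\vartheta)A+(\sin\vartheta)\Xi$. Here $\Xi$ is uniform on the unit sphere of $E_0\cap A^\perp$, and $\vartheta$ is independent with a fixed continuous density supported in $[\sigma/2,\sigma]$.*

Note that $\|Y-A\|\le\sigma$. Take independent markers $Y_1,\dots,Y_{2m}$, and let $f_1,\dots,f_{2m}$ be their Gram–Schmidt orthonormalization. Put $u_0=e/\sqrt n$ and, for $1\le j\le m$,

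$$u_j=\frac{f_{2j-1}+f_{2j}}{\sqrt2},\qquad v_j=\frac{f_{2j-1}-f_{2j}}{\sqrt2},\qquad \Lambda_j=\mathrm{span}(u_{j-1},v_j).$$

The planes $\Lambda_j$ are the *links*. With $u_m$, they form an orthogonal decomposition of $M=\mathrm{span}(e,Y_1,\dots,Y_{2m})$.

Let $\lambda_l=2^{l-L}$ for $1\le l\le L$, so that $n^{-6}/2<\lambda_1\le n^{-6}$ and $\lambda_L=1$. Define $Q$ on $M$ by

$$Q(u_{j-1}+v_j)=\lambda_1(u_{j-1}+v_j),\qquad Q(u_{j-1}-v_j)=u_{j-1}-v_j,\qquad Qu_m=\lambda_1u_m.\tag{4.1}$$

On $M^\perp$, let $Q$ have eigenvalues $\lambda_1,\dots,\lambda_L$, with fixed multiplicities that differ by at most one, and a uniformly random orthonormal eigenbasis. Let $\Pi_l$ be the projection onto the eigenspace of $\lambda_l$ in $E$.

Call the markers *regular* if $|a_i^Ta_j|\le L/(2\sqrt n)$ for all $i\ne j$. By (F1) this fails with probability at most $n^{-10}$. For regular markers, $|\langle Y_i,Y_j\rangle|\le\omega$ for $i\neq j$. Since $m\omega=o(1)$, their Gram matrix is diagonally dominant. Solving the normal equations of Gram–Schmidt gives

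$$f_i=Y_i+\sum_{j\le i}\epsilon_{ij}Y_j,\qquad|\epsilon_{ij}|\le3\omega,\qquad\|f_i-Y_i\|\le C\sqrt m\,\omega=o(\alpha).\tag{4.2}$$

LEMMA 4.2. *Suppose the markers are regular. There is a unit vector $p\succeq e/n$ with $Qp=\lambda_1p$. Moreover, if $x\succeq0$, $\|x\|=1$, and $|\langle x,Y_i\rangle|\le2\beta$ for $i=2m-1,2m$, then $\langle x,Qx\rangle\ge n^{-3/2}$.*

*Proof.* Put $p^+=u_0+\sqrt2\sum_jf_{2j-1}$ and $q^+=u_0+\sqrt2\sum_jf_{2j}$. Then

$$p^+=\sum_{j=1}^m(u_{j-1}+v_j)+u_m,\qquad q:=q^+-u_m=\sum_{j=1}^m(u_{j-1}-v_j).$$

Hence $Qp^+=\lambda_1p^+$, $Qq=q$, $\|p^+\|^2=2m+1$, and $\|q\|^2=2m$.

By (4.2), any sum of distinct $f_i$ is a combination of markers whose coefficients are within $6m\omega$ of $0$ or $1$. Regularity gives $\|\sum_ia_ia_i^T\|_2\le2$. Such a sum is therefore $\succeq-Cm\omega\,e$. Since $m\omega=o(n^{-1/2})$, both $p^+$ and $q^+$ are $\succeq e/(2\sqrt n)$. We may take $p=p^+/\|p^+\|$.

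For $x$ as stated, $tr(x)\ge1$, and $|\langle x,u_m\rangle|\le4\beta$ by (4.2). Thus $\langle q,x\rangle\ge1/(4\sqrt n)$, and

$$\langle x,Qx\rangle\ge\langle q,x\rangle^2/\|q\|^2\ge1/(32mn)\ge n^{-3/2}.\quad\square$$

**5. Proof of the Hiding Lemma.** In this section we study a single marker. We allow an observer to obtain vectors with a prescribed correlation with it, and show that he cannot find a comparable correlation in directions orthogonal to them.

DEFINITION 5.1. *A "probing procedure" for a unit vector $Y\in E_0$ takes $k\le s$ steps. It produces orthonormal vectors $w_1,\dots,w_k\in E_0$ and the numbers $y_j=\langle w_j,Y\rangle$. At step $j$, using its record and private randomness, it does one of two things.*

(1) *It "chooses" $w_j$, and is told $y_j$.*

(2) *It "requests" a feasible value $y_j$. It then receives $w_j$, uniformly distributed among the unit vectors orthogonal to $w_1,\dots,w_{j-1}$ with $\langle w_j,Y\rangle=y_j$.*

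*At the end it names two subspaces of $E_0$. The first, $U$, has dimension at most $s$ and is orthogonal to every vector received on request. The second, $D$, has dimension at least $N/(2L)$.*

LEMMA 5.2. (Hiding Lemma) *Let $Y$ be a marker. The probability that $\|y\|\le\beta$ and*

$$\|P_UY\|\ge\alpha/2\quad\text{or}\quad\|P_DY\|\le1/(4\sqrt L)$$

*is at most $\exp(-n^{1/3})$.*

*Proof.* Since $\|Y-A\|\le\sigma$, it suffices to treat the events

$$\mathcal E_1=\{\|P_UA\|\ge\alpha/3\},\qquad\mathcal E_2=\{\|P_DA\|\le1/(3\sqrt L)\}.$$

*Step 1: change of measure.* Let $\mathbb E_0$ refer to the same procedure run with $Y$ uniform on the unit sphere of $E_0$. Write $w^TY=(\langle w_j,Y\rangle)_j$. By rotation invariance and induction, two statements hold in this experiment. Given the record, $Y$ is uniform on the slice $\{w^TY=y\}$. A requested $w_j$ is uniform on the unit sphere orthogonal to its predecessors, given the earlier record and $y_j$.

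Given $a$, a marker has a continuous density with respect to the uniform law. The likelihood ratio of a record, given $a$, is the average of this density over the slice. That average is the ratio, at $y$, of the two densities of $w^TY$ for the fixed frame $w$.

Suppose $\|y\|\le\beta$. The numerator vanishes unless $\|w^TA-y\|\le\sigma$, and by (F1) applied to $\Xi$ it is at most $2(4\sqrt N/\sigma)^s$. By (F1) and $N\beta^4\le1$, the denominator is at least $\frac12\exp(-N\|y\|^2/2)$. Hence, for $\mathcal E=\mathcal E_1$ or $\mathcal E_2$,

$$\Pr(\mathcal E,\|y\|\le\beta)\le n^{6s}\,\mathbb E_0\Big[1_{\|y\|\le\beta}\exp(N\|y\|^2/2)\,{\Pr}_a\big(\mathcal E,\ \|w^TA-y\|\le\sigma\big)\Big].\tag{5.1}$$

In $\Pr_a$ the record is fixed and $a$ is uniform.

*Step 2: the event $\mathcal E_2$.* The orthogonal group of $\Re^n$ acts irreducibly on $E_0$, so $A$ has covariance $I/N$. Thus $\|P_DA\|$ has mean square at least $1/(2L)$. It is a 2-Lipschitz function of $a$, so (F1) gives $\Pr_a(\mathcal E_2)\le\exp(-cn/L)$. Since $N\beta^2\le n/L^4$, the right side of (5.1) is at most $\exp(-cn/L)$.

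*Step 3: the requested vectors.* With sums over the requested steps, define

$$B=N\sum y_jw_j,\qquad\varphi=N\sum y_j^2.$$

Let $\nu$ be the law of the record under $\mathbb E_0$, restricted to $\|y\|\le\beta$ and multiplied by $\exp(Ny_j^2/2)/n$ for every chosen step. By (F1), a chosen value has conditional density at most $2\sqrt N\exp(-(N-s-2)y_j^2/2)$. So each such factor, restricted to $|y_j|\le\beta$, has conditional mean at most one.

Apply the exponential bound of (F1) at the requested steps and take conditional expectations successively. For fixed $z$ with $\|z\|\le1$, and $t\ge0$, we obtain

$$\int\exp\Big(t\langle B,z\rangle-\frac{t^2\varphi N}{2(N-s)}\Big)d\nu\le1.$$

Fix an integer $\mu$ with $2\le\mu\le2n/L^4$, and let $\nu_\mu$ be the restriction of $\nu$ to $\mu-2\le\varphi<\mu-1$. These restrictions add up to $\nu$. On this set $\varphi N/(N-s)\le\mu$, whence

$$\nu_\mu(\langle B,z\rangle\ge r)\le\exp(-r^2/2\mu),\qquad r\ge0.\tag{5.3}$$

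By (F5), the event $\Omega=\{\|B\|_2\le20\sqrt{n\mu}\}$ fails on a set of $\nu_\mu$-measure at most $\exp(-n)$.

*Step 4: tilting $a$.* Put $h(r)=(1+2(\mu-r)/n)^{-n/2}$. On $\Omega$ we have $|\langle B,A\rangle|\le n/8$ for every $a$. For $|r|\le n/8$,

$$r-\mu\le\ln h(r)\le r-\mu+2(r-\mu)^2/n.$$

Since $2/n\le1/(2\mu)$, completing the square gives $h(r)\exp(-r^2/2\mu)\le\exp(-\mu/2)$. Also $h$ is increasing, and $(\ln h)'\le2$ on this range. Divide the positive values of $\langle B,A\rangle$ into unit intervals, apply (5.3) for fixed $a$, and average over $a$. With $h_0=\mathbb E_a\,h(\langle B,A\rangle)$ we get

$$\int_\Omega h_0\,d\nu_\mu\le Cn\exp(-\mu/2).\tag{5.4}$$

If $\|w^TA-y\|\le\sigma$, then $\langle B,A\rangle\ge\varphi-1\ge\mu-3$. Consequently, on $\Omega$,

$${\Pr}_a(\mathcal E_1,\ \|w^TA-y\|\le\sigma)\le Ch_0\,{\Pr}_h(\mathcal E_1),\tag{5.5}$$

where under $\Pr_h$ the vector $a$ has density $h(\langle B,A\rangle)/h_0$.

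By (F4) and $tr(B)=0$, this is the law of $x/\|x\|$, where

$$x\sim\mathcal N(0,\Sigma),\qquad\Sigma=(e-B')^{-1},\qquad B'=2c_nB/(n+2\mu).$$

Here $\|B'\|_2\le C/L^2$ and $\|B'\|\le C\sqrt n/L^2$. A unit vector $z\in U$ is orthogonal to both $e$ and $B$. Therefore

$$|\langle z,\Sigma\rangle|\le\|\Sigma-e-B'\|\le2\|B'\|_2\|B'\|=o(n\alpha).$$

We have $\|x\|^2\ge n/2$ except with probability $\exp(-cn)$. If this inequality and $\mathcal E_1$ both hold, some $z$ in a $\frac12$-net of the unit sphere of $U$ satisfies $x^Tzx\ge n\alpha/13$. Thus (F2) gives $\Pr_h(\mathcal E_1)\le5^s\exp(-cn\alpha)$.

Insert this, (5.4), and (5.5) in (5.1), and sum over $\mu$. The factor $\exp(\varphi/2)$ is cancelled by (5.4), and we obtain

$$\Pr(\mathcal E_1,\|y\|\le\beta)\le n^{8s}\big(\exp(-n/2)+\exp(-cn\alpha)\big).$$

Since $n\alpha=\sqrt n/L^3$ and $s\ln n=O(\sqrt n/L^4)$, the lemma follows. □

**6. Splitting algorithms and the Propagation Theorem.** We now introduce a query for which the conditional law of $Q$ is explicit.

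DEFINITION 6.1. *A "splitting algorithm" runs for fewer than $m$ rounds. After $t$ rounds put*

$$S_t=\mathrm{span}\{\Pi_lz_\tau:\tau\le t,\ l\le L\},\qquad Z_t=S_t+\Lambda_1+\dots+\Lambda_t.$$

*In round $t+1$ it selects a unit vector $z_{t+1}$ orthogonal to $Z_t$ and $u_t$. It receives $\Pi_1z_{t+1},\dots,\Pi_Lz_{t+1}$ and the markers $Y_{2t+1},Y_{2t+2}$. After $t$ rounds, the markers $Y_i$ with $i>2t$ are called "hidden".*

The subspace $Z_t$ is invariant under $Q$, and the algorithm knows $Q$ on it. The vectors $\Pi_lz_\tau$ are mutually orthogonal. Any $b\in E$ can be written as an element of $Z_t$ plus multiples of $u_t$ and of an admissible $z_{t+1}$. Hence one round suffices to apply any function of $Q$ to $b$.

Given all the markers and the record of $t$ rounds, $Q$ is determined on the invariant subspace $M+S_t$. On $R_t=(M+S_t)^\perp$ it is uniformly distributed among the operators with the remaining multiplicities. This follows by induction, since a round splits one vector of $R_t$, and the conditional law stays invariant under the rotations that fix its pieces. Each remaining multiplicity lies between $N/L-4m$ and $N/L+1$.

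LEMMA 6.2. *Fix $t<m$ and $i>2t$, and condition on the markers other than $Y_i$. The first $t$ rounds can be carried out by a probing procedure for $Y_i$, whose vectors together with $e$ span*

$$K_t=S_t+\mathrm{span}(e,\ Y_j:j\ne i).$$

*Its chosen vectors include, for each $\tau\le t$, the normalized component $\tilde z_\tau$ of $z_\tau$ orthogonal to $K_{\tau-1}$, when that component is nonzero.*

*Proof.* The procedure first chooses an orthonormal basis for the span of the other markers. In round $\tau$ it chooses $\tilde z_\tau$. It then knows $K=K_{\tau-1}+\Re z_\tau$ and $P_KY_i$.

The conditional law of the answer $(\Pi_lz_\tau)_l$, given the markers and the record, was described above using only the Euclidean structure. Thus, if an orthogonal map $O$ of $E$ fixes $K$ pointwise, replacing $Y_i$ by $OY_i$ transforms this law by $O$.

Consider the inner products among the answer vectors, a basis of $K$, and $Y_i$. Their joint law depends on $Y_i$ only through $P_KY_i$, so the procedure can sample them privately. Given these numbers, the answer is invariant in law under the orthogonal maps fixing $K$ and $Y_i$. Its Gram–Schmidt vectors modulo $K$ are therefore uniformly distributed subject to known inner products with $Y_i$. The procedure obtains them by at most $L$ requests, and reconstructs the answer. The number of steps is at most $2m+t(L+1)\le s$. □

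THEOREM 6.3. (Propagation Theorem) *For every splitting algorithm there is an event $\mathcal G$ of probability at least $1-n^{-9}$, on which the markers are regular, such that the following holds for each fixed $t<m$ and $i>2t$.*

(i) *If $x$, with $\|x\|\le1$, is a function of the record of $t$ rounds and of the markers other than $Y_i$, then*

$$\Pr(\mathcal G,\ |\langle x,Y_i\rangle|>2\beta)\le\exp(-n^{1/3}).$$

(ii) *If $D\subset E_0$, with $\dim D\ge N/(2L)$, is a function of that record, then*

$$\Pr(\mathcal G,\ \|P_DY_i\|\le1/(4\sqrt L))\le\exp(-n^{1/3}).$$

*Proof.* Put $\rho_t^2=\max_i\sum_{\tau\le t}\langle z_\tau,Y_i\rangle^2$. Let $\mathcal G_t$ be the event that the markers are regular, $\rho_t\le\alpha$, and $\|\Pi_lz_\tau\|^2\ge1/(2L)$ for all $l$ and all $\tau\le t$. We take $\mathcal G=\mathcal G_{m-1}$, adding arbitrary rounds if necessary.

Suppose $\mathcal G_t$ holds, and let $f$ be $u_0$ or one of the $f_i$. By (4.1), $\Pi_lf=0$ for $1<l<L$, while $\Pi_1f$ and $\Pi_Lf$ are combinations, with bounded coefficients, of $u_0$ and at most six of the $f_j$. Every $z_\tau$ is orthogonal to $u_0$. Using (4.2),

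$$\|P_{S_t}f\|^2=\sum_{\tau,l}\frac{\langle z_\tau,\Pi_lf\rangle^2}{\|\Pi_lz_\tau\|^2}\le CL\alpha^2.$$

It follows that an orthonormal basis of $S_t$, together with $u_0$ and the markers, has a Gram matrix within $o(1)$ of the identity in spectral norm. Hence, for each hidden $Y_i$,

$$\|P_{K_t}Y_i\|^2\le CL\alpha^2+4m\omega^2\le\beta^2.\tag{6.1}$$

Now suppose that $\mathcal G_t$ holds but $\rho=\rho_{t+1}>\alpha$, and let $i$ attain the maximum. The vector $z_{t+1}$ is orthogonal to the disclosed markers, so $i>2t$. Each $z_\tau$ is orthogonal to $S_{\tau-1}$ and $u_0$. The estimate on the Gram matrix therefore gives

$$\sum_{\tau\le t+1}\|P_{K_{\tau-1}}z_\tau\|^2\le2\sum_{j\ne i}\sum_{\tau\le t+1}\langle z_\tau,Y_j\rangle^2\le4m\rho^2.$$

Let $U=\mathrm{span}(\tilde z_1,\dots,\tilde z_{t+1})$. This subspace is orthogonal to all the requested vectors of Lemma 6.2. Decomposing each $z_\tau$ along $K_{\tau-1}$ and $\tilde z_\tau$, and using (6.1), we get

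$$\rho\le\|P_UY_i\|+2\sqrt m\,\rho\beta.$$

Thus $\|P_UY_i\|\ge\alpha/2$. By (6.1) and the Hiding Lemma, this has probability at most $\exp(-n^{1/3})$ for each pair $(t,i)$.

If $\mathcal G_t$ holds and $\rho_{t+1}\le\alpha$, the same Gram estimate gives $\|P_{R_t}z_{t+1}\|=1-o(1)$. Since $Q$ is uniform on $R_t$, (F1) shows that $\|\Pi_lz_{t+1}\|^2\ge1/(2L)$ for all $l$, except with probability $\exp(-n)$. A union bound proves $\Pr(\mathcal G)\ge1-n^{-9}$.

For (i), let $U$ be spanned by the component of $x$ orthogonal to $K_t$. On $\mathcal G$ we have $|\langle x,Y_i\rangle|\le\beta+\|P_UY_i\|$. Both (i) and (ii) now follow from (6.1) and Lemmas 6.2 and 5.2. □

**7. Newton systems and the graded spectrum.** The next result is where the choice $\lambda_l=2^{l-L}$ is used.

THEOREM 7.1. (Simulation Theorem) *Fix a constant $c_3$ and let $\delta=n^{-c_3}$. A splitting algorithm can answer an adaptively chosen solve in $O(L^7)$ rounds, as follows. Provided fewer than $m$ rounds are used in all, with probability at least $1-n^{-8}$ every answer $\tilde x$ satisfies $\|\tilde x-x\|\le\delta\|x\|$, where $x=(Q+H)^{-1}b$.*

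*Proof.* Suppose $t$ rounds have been used, and write $Z=Z_t$.

*Step 1: elimination.* Since $Q$ is known on $Z$, we can eliminate $P_Zx$. This leaves

$$(Q+H')x'=b',\qquad x'=P_{Z^\perp}x,$$

where $H'\succeq0$ is the Schur complement of $QP_Z+H$ on $Z^\perp$. Both $H'$ and $b'$ are known. Moreover,

$$x=(QP_Z+P_{Z^\perp}+H)^{-1}\big(b+(I-Q)x'\big),\tag{7.1}$$

and this known inverse has norm at most $1/\lambda_1$. It suffices to find $x'$ with relative error $\delta\lambda_1$. From now on all operators act on $Z^\perp$, whose dimension is $N'=N-O(s)$.

*Step 2: choice of a scale.* As $\ell$ increases from $0$ to $L$, the number of eigenvalues of $H'$ above $\tau=2^{\ell-L}$ does not increase, while $\ell N'/L$ increases from $0$ to $N'$. At their crossing we obtain $\tau\in[2^{-L},1]$ and an orthogonal splitting $Z^\perp=D^+\oplus D^-$ into $H'$-invariant subspaces, with

$$H'\succeq\tau I\text{ on }D^+,\qquad H'\preceq\tau I\text{ on }D^-,\qquad|\dim D^+-\ell N'/L|\le1.$$

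Let $E^-$ and $E^+$ be the sums of the eigenspaces of $Q$ in $Z^\perp$ with $\lambda_l\le\tau/2$ and $\lambda_l\ge4\tau$, respectively.

*Step 3: transversality.* We claim that, on $\mathcal G$ and apart from probability $Cm^2\exp(-n^{1/3})$,

$$\|P_{D^+}y\|\ge cL^{-3/2}\|y\|\tag{7.2}$$

for all $y$ in a subspace of codimension at most one in $E^-$. The same claim holds for $D^-$ and $E^+$, with the same proof.

Suppose $E^-$ comprises $k\ge1$ levels. Then $k\le\ell-1$, so $D=D^+\cap u_t^\perp$ has dimension at least $(k+1)N/L-O(s)$. It lies in $E_0$ and is determined by the record.

Consider the Gram matrix of the vectors $P_DY_i$, with $Y_i$ hidden. By Theorem 6.3(ii), its diagonal entries are at least $1/(16L)$. By Theorem 6.3(i), with $x=P_DY_j$, its other entries are at most $2\beta$ in absolute value. Since $m\beta\le L^{-8}$,

$$\|P_Dy\|\ge\|y\|/(5\sqrt L)\tag{7.3}$$

on the span of the hidden markers. As $D\perp Z$, the inequality also holds on the projection $M'$ of this span onto $Z^\perp$. Now $Z^\perp$ is the orthogonal sum of the invariant subspaces $P_{Z^\perp}M$ and $R_t$, and $M'$ has codimension at most one in the former.

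Condition on the markers and the record. The subspace $E^-\cap R_t$ is uniform in $R_t$, and its dimension is less than that of $D\cap R_t$ by at least $N/(2L)$. Represent it as the range of a Gaussian matrix. By (F3), with probability at least $1-\exp(-n)$,

$$\|P_{D\cap R_t}r\|\ge(c/L)\|r\|\qquad\text{for all }r\in E^-\cap R_t.$$

For such $r$, and $y'\in M'$, we obtain

$$\|P_D(y'+r)\|\ge\max\{(c/L)\|r\|,\ \|y'\|/(5\sqrt L)-\|r\|\}.$$

This proves (7.2).

*Step 4: conditioning.* Put

$$J_1=\tau(\tau I+H')^{-1},\qquad J_2=\tau(\tau I+Q)^{-1},\qquad\Gamma=J_1(I-J_2)+(I-J_1)J_2.$$

The system becomes $\Gamma v=J_1b'$, with $x'=J_2v/\tau$. Since $2\Gamma=I-(2J_1-I)(2J_2-I)$, we have $\|\Gamma\|_2\le1$.

For any $v$, let $w=J_2v$, $w'=v-w$, and $r=\Gamma v$. In an eigenbasis of $H'$ adapted to $D^\pm$, we have $r_j=\theta_jw'_j+(1-\theta_j)w_j$, where $\theta_j$ are the eigenvalues of $J_1$.

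On $D^+$, $\theta_j\le1/2$. If $w_jw_j'\le0$, then $w_j^2+w_jw'_j\le w_jr_j/(1-\theta_j)$. Otherwise $|w_j|\le2|r_j|$. In both cases

$$w_j^2+w_jw_j'\le2|r_j|(|w_j|+|w'_j|).$$

On $D^-$ the same holds with $w$ and $w'$ interchanged. Summing,

$$\|P_{D^+}w\|^2+\|P_{D^-}w'\|^2+\langle w,w'\rangle\le4\|r\|\,\|v\|.\tag{7.4}$$

Computing in an eigenbasis of $Q$, we also have $\langle w,w'\rangle\ge2^{-L-2}\|v\|^2$ and

$$\|w-P_{E^-}w\|^2\le2\langle w,w'\rangle,\qquad\|w'-P_{E^+}w'\|^2\le4\langle w,w'\rangle.$$

Thus every singular value of $\Gamma$ is at least $2^{-L-4}$.

For $v$ in a subspace of codimension at most two, Step 3 applies to both $P_{E^-}w$ and $P_{E^+}w'$. With (7.4) it gives

$$\|v\|\le\|w\|+\|w'\|\le CL^{3/2}(\|r\|\,\|v\|)^{1/2}.$$

Hence all but two singular values of $\Gamma$ are at least $cL^{-3}$.

*Step 5: iteration.* Let $\gamma_1,\gamma_2$ be the two smallest eigenvalues of $\Gamma^T\Gamma$, and put

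$$\pi(\gamma)=(1-\gamma/\gamma_1)(1-\gamma/\gamma_2)(1-\gamma)^k.$$

Then $\|\pi(\Gamma^T\Gamma)\|_2\le2^{4L+16}\exp(-ck/L^6)$. If $v$ is the solution, $v-\pi(\Gamma^T\Gamma)v$ lies in the Krylov space of $\Gamma^T\Gamma$ of order $k+2$ generated by $\Gamma^TJ_1b'$.

The algorithm builds this space in $O(k)$ rounds, keeping $\Gamma$ fixed, and takes the element of least residual. Its relative error is at most $2^{5L+20}\exp(-ck/L^6)$. Passing to $x'$ and then to (7.1) costs two more rounds and a factor $n^C$ in the error. So $k=O(L^7)$ suffices. A union bound over $t$ completes the proof. □

**8. From approximate to exact answers.** Let $G$ be a standard Gaussian vector in the space of self-adjoint operators on $E$, with the Frobenius inner product. Set $\tilde Q=Q+\eta G$, where $\eta=n^{-c_1}$. We have $\|G\|\le n^3$ except with probability $\exp(-n)$.

LEMMA 8.1. *There are absolute constants $c_1\ge12$ and $c_3$ with the following property. Any algorithm making $t\le n$ exact queries to $\tilde Q$ has a simulator that makes $O(t)$ queries to $Q$. The products are exact, and the solves may have arbitrary relative errors up to $n^{-c_3}$. For each fixed $Q$ with $\lambda_1I\preceq Q\preceq I$, the laws of the two outputs differ by at most $n^{-2}$ in total variation.*

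*Proof.* Here "polynomially bounded" means bounded by a power of $n$ that does not depend on the constants still to be chosen.

The answers so far determine $\tilde Q$ on a subspace $V$: a product reveals $\tilde Qb$, and a solve with answer $x$ reveals $\tilde Qx=b-Hx$. Put $P=P_V$ and $P'=I-P$. Write $G=G_V+G'$ with $G'=P'GP'$, and let $Q_V=Q+\eta G_V$. We stop if $\|G_V\|>n^3$.

The operator

$$\hat Q=Q_VP(PQ_VP)^{-1}PQ_V+P',$$

with the inverse taken on $V$, is known from the answers. It agrees with $\tilde Q$ on $V$ and satisfies $\hat Q\succeq Q_V/2$. The difference $\Delta=Q_V-\hat Q$ is supported on $V^\perp$, and $\|\Delta\|_2\le1$.

For a solve $(H,b)$, put

$$R=(Q_V+H)^{-1},\qquad\hat R=(\hat Q+H)^{-1},\qquad x_0=Rb,\qquad\hat x=\hat Rb.$$

For a product, put $R=\hat R=0$ and $x=x_0=\hat x=b$.

Subtracting a query whose answer is known, we may assume $\hat x\perp V$. If $\hat x=0$ there is nothing to do. Otherwise normalize $\|\hat x\|=1$. From $\hat x=x_0+\hat R\Delta x_0$ and $x_0=\hat x-R\Delta\hat x$, both $\|x_0\|$ and $1/\|P'x_0\|$ are polynomially bounded.

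With $g=G'x$, we have

$$x=x_0-\eta Rg,\qquad w:=(\tilde Q-\hat Q)x=\Delta x_0+\eta(I-\Delta R)g.\tag{8.1}$$

The vector $w\in V^\perp$ determines the answer through known quantities, since $x=\hat x-\hat Rw$ and $\tilde Qx=\hat Qx+w$. The inverse of $I-\Delta R$ is $I+\Delta\hat R$, which is polynomially bounded.

Suppose $G'$ is standard Gaussian on $V^\perp$. Consider the map sending $G'$ to the pair formed by $g$ and the compression of $G'$ to $V^\perp\cap x^\perp$. Identify that subspace with $V^\perp\cap x_0^\perp$ by the plane rotation that aligns $P'x$ with $P'x_0$.

When $\eta=0$, this map is a linear bijection, polynomially bounded together with its inverse. On the ball $\|G'\|\le n^3$, the formula $x=(I+\eta RG')^{-1}x_0$ shows that it differs from this linear map by at most $\eta n^C$ in the $C^1$ norm. So it is injective on the ball. By the change-of-variables formula, the law of the pair is within $\eta n^C+\exp(-n)$ in total variation of the following law: $g$ is distributed as $G'x_0$, and the compression is an independent standard Gaussian.

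Apply this comparison one query at a time. For large $c_1$, the true sequence of answers is within $n^{-3}$ of an *ideal* sequence. In the ideal sequence, each $w$ is given by (8.1) with $g=G'x_0$ for a fresh $G'$. Given the past, this $w$ is Gaussian on $V^\perp$, with covariance at least $\eta^2n^{-C}$.

The simulator samples the ideal sequence approximately. It knows $G_V$ by one product with $Q$ per query. It applies $R$ by a bounded number of terms of the Neumann series in $(Q+H)^{-1}\eta G_V$. Thus $O(1)$ queries produce $w$ with error at most $n^{C-c_3}$, outside an event of probability $\exp(-n)$. It projects the result onto $V^\perp$ and adds fresh Gaussian noise of covariance $n^{-2c_2}P'$.

For $c_2$ large compared with $c_1$, such noise changes the law of the ideal $w$ by at most $n^{-4}$. For $c_3$ large compared with $c_2$, it masks the computational error up to $n^{-4}$. These bounds hold conditionally on the simulator's entire past, so they may be summed over the queries. □

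**9. Proof of the Lower Bound Theorem, and applications.**

*Proof of Theorem 3.2.* We use $\tilde Q$, conditioned on regularity of the markers and on $\|G\|\le n^3$. Then $\|\tilde Q-Q\|_2\le n^{-9}$, and (I) follows from Lemma 4.2. The conditioning changes probabilities by at most $2n^{-10}$, so we may ignore it in proving (II).

Take an algorithm with at most $\sqrt n/(\ln n)^{14}$ queries. Replace it by the simulator of Lemma 8.1, and answer the simulator's queries by Theorem 7.1. The result is a splitting algorithm with $O(\sqrt n/L^7)=o(m)$ rounds. The joint law of $Q$ and the output $x$ has changed by at most $n^{-2}+n^{-8}$.

The last two markers are still hidden. By Theorem 6.3(i) and Lemma 4.2, except with probability $2n^{-9}$, a positive semidefinite unit output satisfies $\langle x,Qx\rangle\ge n^{-3/2}$. Then $\frac12\langle x,\tilde Qx\rangle>n^{-2}$. The exceptional probabilities add up to less than $1/n$. □

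THEOREM 9.1. (Randomized Complexity Theorem) *Fix $\epsilon\in(0,1)$, let $n$ be sufficiently large, and consider the operators satisfying (I) of Theorem 3.2. For each of $n^{-2}$-HP, $\epsilon$-SP, $\epsilon$-HSP, and $\epsilon$-ASP, a deterministic algorithm needs only $O(\sqrt n\ln n)$ queries. Every randomized algorithm that succeeds with probability at least $1/2$ on each such operator needs more than $\sqrt n/(\ln n)^{14}$ queries in the worst case.*

*The lower bound holds even for finding $d\succ0$ with any one of the properties*

$$Q(d)\succeq0,\qquad X(d)\le n^3X^*,\qquad\psi(d)-\psi^*\le n\ln n.$$

*Proof.* We show that each of the three properties implies $\phi(d/\|d\|)\le n^{-2}$. If $Q(d)\succeq0$, then

$$\|Q(d)\|\le tr\,Q(d)\le n\langle p,Qd\rangle\le2n^{-5}\|d\|,$$

which suffices. Every solution of $\epsilon$-ASP has $Q(d)\succ0$.

Next, $X^*\le X(p)\le n^{-4}$, while the arithmetic-geometric mean inequality gives $X(d)\ge n\phi(d/\|d\|)$. This settles the second property. The third implies the second, because $\frac n2\ln(X(d)/X^*)\le\psi(d)-\psi^*$ by Corollary 9.2 of [6]. The lower bounds now follow from Theorem 3.2.

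For the upper bounds we use Theorem 10.4 of [6]. Let $\mu$ be the minimum of $\phi$ over positive semidefinite unit matrices, and let $u=-\nabla\psi(e/\sqrt n)$. For quadratic $\phi$ with $\|Q\|_2\le2$, that theorem solves $\epsilon$-SP, $\epsilon$-HSP, and $\epsilon$-ASP in

$$O\Big(\sqrt n\ln\frac{n\|u\|}{\mu\epsilon}\Big)$$

Newton iterations. Here $\mu\ge n^{-7}/2$ and $\|u\|\le n+2$, and each iteration takes two queries. By the first part of the proof, a solution of $\epsilon$-ASP also solves $n^{-2}$-HP. □

*Remark.* The Hiding Lemma uses the fact that a rank-one direction in the semidefinite cone has $n-1$ degrees of freedom. In the nonnegative orthant there are only $n$ extreme rays. Our argument does not decide whether the exponent $1/2$ is optimal there for randomized algorithms.
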